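# A Short Convergence Proof for the Recursive Identification of HMM's

Claude

*Autonomous unpublished manuscript*

**Abstract :** We revisit the projected gradient algorithm of LeGland and Mével, which estimates the transition matrix of a hidden Markov chain from observations in a finite set. We first show that in logarithmic coordinates the prediction filter and its derivative jointly form a contraction. From this single estimate, we deduce that the algorithm converges almost surely to the set of stationary points of the contrast function. The proof is self-contained, and uses no Poisson equation, martingale convergence theorem, limiting ODE or general theorem on stochastic algorithms.

**Keywords :** hidden Markov models, recursive maximum likelihood, almost sure convergence

## 1 INTRODUCTION

The purpose of this paper is to give an elementary proof of the main result of LeGland and Mével [8, Theorem 3.5], under slightly weaker hypotheses. Earlier analyses of this algorithm and its relatives rest on the ergodic theory of an extended Markov chain, made of the state, the observation, the filter and its derivative :

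- The proof outlined in [8] starts from estimates of Arapostathis and Marcus [2]. It constructs invariant measures, differentiates their integrals in the parameter, decomposes the noise by means of a Poisson equation, and applies a theorem of Delyon [5]. The convergence of the resulting series is deferred. This programme is continued in [9, 10].
- Tadić [12] uses analytic continuation and the Łojasiewicz inequality. He obtains more, namely a single limit point and a rate, for the unprojected algorithm on the event that it stays in a compact subset of the parameter set.
- Poisson equations are also central in Tadić and Doucet [13], for a particle version of the algorithm, and in Lam, Sirignano and Spiliopoulos [7], for the analogous recursion in contracting neural networks.

We never study the extended chain, and we do not control the accumulated noise along sample paths. A deterministic contraction (Lemma 2.1) shows that each update is almost a function of a short window of observations. This bounds one scalar expectation (Proposition 3.1), and a telescoping sum then gives the theorem. Beyond calculus and conditional expectation, the only fact used is the geometric convergence of a finite, irreducible and aperiodic Markov chain.

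The individual devices are known, and our contribution is to show that together they suffice. The norm in Lemma 2.1 is Hilbert's projective metric, used for filter stability, through Birkhoff's contraction coefficient, by Atar and Zeitouni [3]. Finite windows go back to Baum and Petrie [4]. Conditioning on the iterate one mixing time earlier is standard for gradient methods with dependent data, see Duchi et al. [6]. The closest work in method is Sun, Sun and Yin [11], whose nonconvex result gives convergence in mean, with no projection and no filter. The fact about real sequences which ends our proof appears in [1] and [11, Lemma 2], and is reproved here.

**Statistical model.** Under $P^\alpha$, the sequence $\{X_n, n\ge0\}$ is a Markov chain on $S=\{1,\dots,N\}$, $N\ge2$, with transition matrix $Q_\alpha$ and arbitrary initial law. Given this chain, the observations $Y_n$ are independent, with values in a finite set $O$, and $Y_n=y$ has probability $b_i^y$ when $X_n=i$. We number observations and iterations from $0$. Starting from $1$ only changes the initial law.

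**Assumption A :** The matrix $Q_\alpha$ is irreducible and aperiodic.

**Assumption B :** All the probabilities $b_i^y$ are positive.

**Model parametrization.** Let $d=N(N-1)$. For $\theta\in\mathbf R^d$, let $Q_\theta=(q_\theta^{ij})$ be the matrix with off-diagonal entries $\theta$ and unit row sums. We write $\Theta^+$ for the open set where all entries are positive, and $\Theta_\varepsilon$, $0<\varepsilon\le 1/N$, for the compact convex set where all entries are at least $\varepsilon$. The Euclidean projection $\pi_\varepsilon$ on $\Theta_\varepsilon$ acts row by row, as in [8].

**Notations.** A star denotes transposition, $|\cdot|$ is the Euclidean norm, and
$$e=(1,\dots,1)^*,\qquad b^y=(b_1^y,\dots,b_N^y)^*,\qquad B^y=\operatorname{diag}(b^y),\qquad y_{m:n}=(y_m,\dots,y_n).$$
The set of probability vectors on $S$ is $\mathcal P(S)$, and $\Sigma=\mathbf R^{N\times d}$. The constants $C<\infty$ and $0<\rho<1$ are deterministic and may change from line to line. They may depend on the model, on $\varepsilon$ and on a bound for the initial conditions, but not on time, on the observations, or on the parameter values in $\Theta_\varepsilon$.

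Let $\mathcal F_m=\sigma(X_{0:m},Y_{0:m})$, and let $\overline{\mathbf E}$ denote expectation when $X_0$ has the stationary law $\mu$ of $Q_\alpha$. Under Assumption A, every row of $Q_\alpha^k$ is within $C\rho^k$ of $\mu$. Hence, for $m\ge0$, $k\ge1$ and any function $\phi$ on $O^{k+1}$,
$$\big|\mathbf E^\alpha[\phi(Y_{m+k:m+2k})\mid\mathcal F_m]-\overline{\mathbf E}\,\phi(Y_{0:k})\big|\le C\rho^k\max|\phi|. \tag{1}$$
Indeed, the two terms average the same function of the state at the start of the window, the first against row $X_m$ of $Q_\alpha^k$ and the second against $\mu$. Since $O^{k+1}$ is finite, $\phi$ may also depend on an $\mathcal F_m$-measurable variable.

## 2 PREDICTION FILTER AND CONTRAST FUNCTION

One step of the prediction filter is given by the map
$$f^y(\theta,p)=\frac{Q_\theta^*B^yp}{\langle b^y,p\rangle}.$$
For $u=(p,\zeta)\in\mathcal P(S)\times\Sigma$, set
$$F_\theta^y(u)=\big(f^y(\theta,p),\ \partial_pf^y(\theta,p)\,\zeta+\partial_\theta f^y(\theta,p)\big),\qquad H^y(u)=\frac{\zeta^*b^y}{\langle b^y,p\rangle}.$$
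The Jacobian matrices $\partial_pf^y$ and $\partial_\theta f^y$ are those called $\Phi$ and $(r_1,\dots,r_N)$ in [8]. A *trajectory* with parameters $\{\theta_t\}$ and observations $\{y_t\}$ is a sequence $u_t=(p_t,\zeta_t)$ such that $u_{t+1}=F_{\theta_t}^{y_t}(u_t)$ for $t\ge0$.

The next estimate is all that we need to know about the filter :

**Lemma 2.1** *Let Assumption B hold, and fix $\varepsilon$. Any bounded set $U_0\subset\mathcal P(S)\times\Sigma$ lies in a bounded set $U\subset\mathcal P(S)\times\Sigma$ which is mapped into itself by every $F_\theta^y$, $\theta\in\Theta_\varepsilon$, $y\in O$. Two trajectories in $U$, with the same observations and with parameters $\theta_t,\theta_t'\in\Theta_\varepsilon$, satisfy*
$$|u_k-u_k'|\le C\Big(\rho^k+\max_{t<k}|\theta_t-\theta_t'|\Big),\qquad k\ge1. \tag{2}$$

PROOF. *Logarithmic coordinates.* Equip $\mathcal E=\mathbf R^N/\mathbf Re$ with the norm $\|x\|=\max_ix^i-\min_ix^i$, and linear maps into $\mathcal E$ with the operator norm. Omitting $y$ from the notation, define
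$$\sigma^i(x)=\frac{\exp x^i}{\sum_r\exp x^r},\qquad g^j(\theta,x)=\log\sum_iq_\theta^{ij}\,b_i^y\exp x^i .$$
These formulas give smooth maps $\sigma:\mathcal E\to\mathcal P(S)$ and $g:\Theta^+\times\mathcal E\to\mathcal E$, with $f^y(\theta,\sigma(x))=\sigma(g(\theta,x))$. Differentiating this identity yields $F_\theta^y\circ J=J\circ G_\theta^y$, where, for $x\in\mathcal E$ and linear $w:\mathbf R^d\to\mathcal E$,
$$J(x,w)=(\sigma(x),D\sigma(x)\,w),\qquad G_\theta^y(x,w)=(g,\ \partial_xg\,w+\partial_\theta g).$$

Let $\theta\in\Theta_\varepsilon$, and let $\nu$ be the probability vector proportional to $(b_i^y\exp x^i)_{i\in S}$. The matrix $\partial_xg$ is stochastic, with entries
$$\frac{\partial g^j}{\partial x^i}=\frac{q_\theta^{ij}\nu^i}{\sum_rq_\theta^{rj}\nu^r}\ge\varepsilon\nu^i .$$
Thus $\partial_xg=\varepsilon\,e\nu^*+(1-\varepsilon)A$ with $A$ stochastic. The first term acts as zero on $\mathcal E$, and $A$ does not increase the norm, so
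$$\|\partial_xg\|\le1-\varepsilon. \tag{3}$$

*Invariant set.* As an element of $\mathcal E$, the vector $g$ has components $\log\sum_iq_\theta^{ij}\nu^i$. These sums lie in $[\varepsilon,1]$, and $\nu$ does not depend on $\theta$, so $g$ and $\partial_\theta g$ are bounded on $\Theta_\varepsilon\times\mathcal E$. By (3), for all large $R$, every $G_\theta^y$ maps
$$V=\{(x,w):\|x\|\le R,\ \|w\|\le R\}$$
into itself.

One step from $U_0$ produces a pair $(p,\zeta)$ with all $p^i\ge\varepsilon$, with $|\zeta|\le C$ by Assumption B, and with $e^*\zeta=0$ because $e^*f^y\equiv1$. Since $D\sigma(\log p)=\operatorname{diag}(p)-pp^*$, this pair equals $J(\log p,\operatorname{diag}(p)^{-1}\zeta)$. It therefore belongs to $J(V)$ if $R$ is large enough. We take $U=U_0\cup J(V)$.

*Contraction.* From time $1$ on, the two trajectories are the images under $J$ of sequences $(x_t,w_t)$ and $(x_t',w_t')$ in $V$, generated by the maps $G$. Put
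$$a_t=\|x_t-x_t'\|,\qquad c_t=\|w_t-w_t'\|,\qquad\delta=\max_{t<k}|\theta_t-\theta_t'|.$$
The map $g$ and its first derivatives are Lipschitz on the compact convex set $\Theta_\varepsilon\times\{\|x\|\le R\}$. With (3), this gives a constant $\Lambda>0$ such that, for $1\le t<k$,
$$a_{t+1}\le(1-\varepsilon)a_t+\Lambda\delta,\qquad c_{t+1}\le(1-\varepsilon)c_t+\Lambda(a_t+\delta).$$
Hence $D_t=c_t+(2\Lambda/\varepsilon)a_t$ satisfies $D_{t+1}\le(1-\varepsilon/2)D_t+C\delta$. Since $D_1\le C$ and $J$ is Lipschitz on $V$, iteration gives (2). $\square$

**Notations.** Given $\theta\in\Theta^+$ and a word $y_{0:k}$, consider the trajectory started at $(e/N,0)$ with constant parameter $\theta$. We always include this starting point in $U_0$. Set
$$\lambda_k(\theta,y_{0:k})=\log\langle b^{y_k},p_k\rangle,\qquad s_k(\theta,y_{0:k})=H^{y_k}(p_k,\zeta_k).$$
By the chain rule $\zeta_k=\partial_\theta p_k$, and so $s_k=\nabla_\theta\lambda_k$.

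Under Assumption B, the functions $H^y$ and $\log\langle b^y,p\rangle$ are bounded and Lipschitz on $U$. Take any trajectory in $U$ with parameters in $\Theta_\varepsilon$, and apply (2) from time $n-k$ on. For $1\le k\le n$ and any $\theta\in\Theta_\varepsilon$, we get
$$\big|H^{y_n}(u_n)-s_k(\theta,y_{n-k:n})\big|\le C\Big(\rho^k+\max_{n-k\le t<n}|\theta_t-\theta|\Big). \tag{4}$$
The same bound holds for $|\log\langle b^{y_n},p_n\rangle-\lambda_k(\theta,y_{n-k:n})|$.

This gives the mean vector field and its regularity :

**Proposition 2.2** *Let Assumptions A and B hold. For $\theta\in\Theta^+$, let $u_n(\theta)=(p_n(\theta),\zeta_n(\theta))$ be the trajectory with constant parameter $\theta$ and observations $\{Y_n\}$, started from a bounded, possibly random, $u_0$. The limits*
$$\ell(\theta)=\lim_n\mathbf E^\alpha\log\langle b^{Y_n},p_n(\theta)\rangle,\qquad h(\theta)=\lim_n\mathbf E^\alpha H^{Y_n}(u_n(\theta))$$
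*exist, depend neither on $u_0$ nor on the law of $X_0$, and satisfy $h=\nabla\ell$. On each $\Theta_\varepsilon$, the function $h$ is Lipschitz and*
$$\big|h(\theta)-\overline{\mathbf E}\,s_k(\theta,Y_{0:k})\big|\le C\rho^k,\qquad k\ge1. \tag{5}$$

PROOF. Put $\bar\ell_k(\theta)=\overline{\mathbf E}\,\lambda_k(\theta,Y_{0:k})$. This is a finite sum, so $\nabla\bar\ell_k(\theta)=\overline{\mathbf E}\,s_k(\theta,Y_{0:k})$. By (4), and by (1) with $m=n-2k$,
$$\big|\mathbf E^\alpha H^{Y_n}(u_n(\theta))-\nabla\bar\ell_k(\theta)\big|\le C\rho^k\qquad\text{for all } n\ge2k,\ \theta\in\Theta_\varepsilon .$$
The expectations therefore form a Cauchy sequence. Their limit satisfies (5), so it does not depend on the initial conditions. In the same way, $\ell$ exists and $|\ell-\bar\ell_k|\le C\rho^k$ on $\Theta_\varepsilon$. Thus $\bar\ell_k\to\ell$ and $\nabla\bar\ell_k\to h$ locally uniformly on $\Theta^+$, whence $h=\nabla\ell$.

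Finally, for $\theta,\theta'\in\Theta_\varepsilon$, (2) gives
$$\big|H^{Y_n}(u_n(\theta))-H^{Y_n}(u_n(\theta'))\big|\le C(\rho^n+|\theta-\theta'|).$$
Taking expectations and letting $n\to\infty$ shows that $h$ is Lipschitz. $\square$

**Remark 2.3** In [8], the quantities $\ell(\theta,\alpha)$ and $h(\theta,\alpha)$ are written as integrals against a compactly supported invariant law of $(X_n,Y_n,u_n(\theta))$. Starting from such a law makes the expectations above constant in $n$, so these integrals are our $\ell(\theta)$ and $h(\theta)$. The contrast function of [8] is $-\ell$ up to an additive constant, and its set of stationary points is
$$L(\alpha)=\{\theta\in\Theta^+:h(\theta)=0\}.$$

## 3 RECURSIVE IDENTIFICATION ALGORITHM

Fix $0<\varepsilon_0\le1/N$, let $\gamma_n=1/n$, and choose any $\widehat\theta_0\in\mathbf R^d$ and $\widehat u_0\in\mathcal P(S)\times\Sigma$. The algorithm of [8] reads
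$$H_n=H^{Y_n}(\widehat u_n),\qquad\widehat\theta_{n+1}=\pi_{\varepsilon_0}(\widehat\theta_n+\gamma_{n+1}H_n),\qquad\widehat u_{n+1}=F^{Y_n}_{\widehat\theta_{n+1}}(\widehat u_n). \tag{6}$$
The estimate $\widehat\theta_n$ is $\mathcal F_n$-measurable. The sequence $\{\widehat u_n\}$ is a trajectory with parameters in $\Theta_{\varepsilon_0}$, so it is bounded by Lemma 2.1. Since the projection is nonexpansive,
$$|H_n|\le C,\qquad|\widehat\theta_{n+1}-\widehat\theta_n|\le C\gamma_{n+1},\qquad n\ge1. \tag{7}$$

We first bound the bias of the update in the direction of the gradient :

**Proposition 3.1** *Under Assumptions A and B, for all $n\ge16$,*
$$\big|\mathbf E^\alpha\langle h(\widehat\theta_n),\,H_n-h(\widehat\theta_n)\rangle\big|\le Cn^{-1/2}.$$

PROOF. Let $k=\lfloor\sqrt n\rfloor$ and $m=n-2k\ge n/2$. Then $\rho^k\le Cn^{-1/2}$, and by (7)
$$|\widehat\theta_t-\widehat\theta_m|\le Ck/m\le Cn^{-1/2},\qquad m\le t\le n.$$
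Apply the pathwise bound (4) with $\theta=\widehat\theta_m$, and recall that $h$ is bounded and Lipschitz on $\Theta_{\varepsilon_0}$. The scalar product in the statement then differs by at most $Cn^{-1/2}$ from
$$\big\langle h(\widehat\theta_m),\ s_k(\widehat\theta_m,Y_{m+k:m+2k})-h(\widehat\theta_m)\big\rangle .$$
By (1) and (5), the conditional expectation of this quantity given $\mathcal F_m$ is at most $C\rho^k$ in absolute value. $\square$

We can now prove the main result :

**Theorem 3.2** *Let Assumptions A and B hold, and suppose that for some $0<\varepsilon'<\varepsilon_0$,*
$$\langle h(\theta),\,\pi_{\varepsilon_0}(\theta)-\theta\rangle\ge0\qquad\text{for all }\theta\in\Theta_{\varepsilon'}\setminus\Theta_{\varepsilon_0}. \tag{8}$$
*Then the estimates (6) satisfy $\operatorname{dist}(\widehat\theta_n,L(\alpha))\to0$, $P^\alpha$-a.s.*

**Remark 3.3** This contains [8, Theorem 3.5], whose condition (11) is (8) with a strict inequality. The further hypotheses made there are not needed : positivity of $Q_\alpha$, the initial value $\widehat\zeta_0=0$, and the inclusion $L(\alpha)\subset\Theta_\varepsilon$ for some $\varepsilon>\varepsilon_0$. The abstract of [8] speaks of local minima, but its theorem, like ours, concerns the set $L(\alpha)$ of all stationary points.

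PROOF. Since $h=\nabla\ell$ is Lipschitz on the convex set $\Theta_{\varepsilon'}$,
$$\ell(\theta')\ge\ell(\theta)+\langle h(\theta),\theta'-\theta\rangle-C|\theta'-\theta|^2,\qquad\theta,\theta'\in\Theta_{\varepsilon'}. \tag{9}$$
Let $\tau_n=\widehat\theta_n+\gamma_{n+1}H_n$. By (7), $\tau_n$ is within $C\gamma_{n+1}$ of both $\widehat\theta_n$ and $\widehat\theta_{n+1}$. In particular, $\tau_n\in\Theta_{\varepsilon'}$ for all $n\ge n_0$, with $n_0\ge16$ deterministic. For such $n$ we have $\langle h(\tau_n),\widehat\theta_{n+1}-\tau_n\rangle\ge0$, either by (8) or because $\widehat\theta_{n+1}=\tau_n$. Two applications of (9) give
$$\ell(\widehat\theta_{n+1})\ge\ell(\tau_n)-C\gamma_{n+1}^2\ge\ell(\widehat\theta_n)+\gamma_{n+1}\langle h(\widehat\theta_n),H_n\rangle-C\gamma_{n+1}^2 .$$

Put $z_n=|h(\widehat\theta_n)|^2$. Taking expectations and using Proposition 3.1, we obtain
$$\gamma_{n+1}\,\mathbf E^\alpha z_n\le\mathbf E^\alpha\ell(\widehat\theta_{n+1})-\mathbf E^\alpha\ell(\widehat\theta_n)+Cn^{-3/2},\qquad n\ge n_0 .$$
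The differences telescope, and $\ell$ is bounded on $\Theta_{\varepsilon_0}$. The nonnegative series $\sum_{n\ge1}\gamma_{n+1}z_n$ thus has finite expectation, so
$$\sum_{n\ge1}\gamma_{n+1}z_n<\infty,\qquad P^\alpha\text{-a.s.} \tag{10}$$

Fix a sample path on which (10) holds. Since $h$ is bounded and Lipschitz, (7) gives $|z_{n+1}-z_n|\le C\gamma_{n+1}$. Hence
$$|z_{n+1}^2-z_n^2|\le2z_n|z_{n+1}-z_n|+|z_{n+1}-z_n|^2\le C(\gamma_{n+1}z_n+\gamma_{n+1}^2).$$
The right-hand side is summable, so $z_n^2$ converges, and so does $z_n$. The limit is zero, by (10) and $\sum_n\gamma_n=\infty$. Every limit point of $\{\widehat\theta_n\}$ is therefore a zero of $h$, and the result follows from the compactness of $\Theta_{\varepsilon_0}$. $\square$
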